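# Jacobi's condition for stochastic control problems with controlled drift and a critical number of random factors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jacobi's theorem says that a nonnegative second variation is coercive on every shorter time interval. We ask whether this survives in stochastic optimal control. We consider unconstrained problems in which the control enters only the drift, the linearized system is fully actuated, and the second variation has bounded coefficients and satisfies the strong Legendre condition. For general random coefficients we obtain strict positivity on the shorter intervals. When the coefficients are Hölder functions of a uniformly elliptic diffusion in $\mathbb R^N$, with a smooth terminal weight, we obtain coercivity provided that $N\le5$. This bound is sharp: coercivity can fail at the unique solution of a linear-quadratic problem, with $C^1$ data if $N=6$ and with smooth data if $N\ge7$.

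**Key-words:** Stochastic optimal control, second variation, conjugate points, Riccati equation, Liouville theorem, critical dimension.

## 1 Introduction

We study a system whose state $y(t)\in\mathbb R^n$ is driven by a control $u(t)\in\mathbb R^m$ through the equation

$$dy(t)=f(t,y(t),u(t),\omega)\,dt+\sigma(t,y(t),\omega)\,dW(t),\qquad y(0)=y_0. \tag{1}$$

The problem is to minimize, over the space $L^2_{\mathcal F}$ of adapted square integrable controls, the cost

$$J(u):=\mathbb E\left(\int_0^T\ell(t,y(t),u(t),\omega)\,dt+\phi(y(T),\omega)\right). \tag{2}$$

Bonnans and Silva [3] expanded $J$ to second order around a control $\bar u$. Let $\Upsilon_2$ be their quadratic form. For $s\in[0,T)$, let $\mathcal V_s$ be the space of directions $v\in L^2_{\mathcal F}$ that vanish on $[0,s)$, and set

$$\alpha(s):=\inf\{\Upsilon_2(v)\ ;\ v\in\mathcal V_s,\ \|v\|_2=1\}. \tag{3}$$

The function $\alpha$ is nondecreasing. The necessary condition of [3] is $\alpha(0)\ge0$, and the sufficient condition is $\alpha(0)>0$. In the calculus of variations these conditions are very close. Indeed, under the strong Legendre condition, Jacobi's theorem on conjugate points can be written as

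$$\alpha(0)\ge0\quad\Longrightarrow\quad\alpha(s)>0\ \text{ for all }s\in(0,T). \tag{4}$$

The classical proof has two steps. Uniqueness for the Cauchy problem gives strict positivity on $\mathcal V_s$, and the theory of Legendre forms [9] turns positivity into coercivity. Neither step carries over to (1). The linearized optimality system is now a forward-backward system, and the weak continuity behind the Legendre property is false, by [3, Examples 2 and 3]. Our question is whether (4) itself remains true.

Second order necessary conditions have been extended in several directions since [3]; see [5, 20]. For linear-quadratic problems, Sun, Li and Yong [18] analyzed convexity and uniform convexity when the coefficients are deterministic. For random coefficients, Sun, Xiong and Yong [19] solved the stochastic Riccati equation under uniform convexity. Zhang, Yang and Meng [21] recently replaced that assumption by a uniform quadratic lower bound on the conditional value. In the last two works such a bound is a hypothesis, whereas (4) asks whether convexity alone produces it away from the initial time. We know of no earlier answer for random coefficients.

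We assume that the coefficients of $\Upsilon_2$ are bounded, that the strong Legendre condition holds, and that $f_u$ is uniformly onto. We first prove that the conclusion of the first classical step is then always true, in a pathwise form (theorem 2). The conclusion of the second step depends on the amount of randomness. Suppose that the coefficients are Hölder functions of a uniformly elliptic diffusion in $\mathbb R^N$, with a smooth terminal weight. Then (4) holds if $N\le5$, whatever the dimensions of the state and of the control (theorem 6). It can fail for every $N\ge6$ (theorem 9). The counterexamples are smooth for $N\ge7$ and of class $C^1$ for $N=6$. We do not decide the case of smooth data with $N=6$.

The threshold appears because, near a singularity, the Riccati equation reduces to $\partial_tK=\Delta K+K^2$ for positive semidefinite matrices $K$. The exponent $2$ is below the Sobolev exponent exactly when $N\le5$. For the scalar semilinear heat equation, the related phenomena are known: subcritical blow-up is complete [1], its time is continuous in the data [13], and supercritical solutions may continue after blow-up [7]. Here we need a Liouville theorem for matrices, which we prove, and we apply it through the rescaling method of [12].

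Section 2 contains the setting. General random coefficients are treated in section 3, at most five factors in section 4, and six or more in section 5. The Liouville theorem is proved in the Appendix.

## 2 Notations, assumptions and problem statement

The filtration is the augmented filtration of a $d$-dimensional Brownian motion $W$. We write $\|v\|_2^2:=\mathbb E\int_0^T|v|^2dt$ for processes and $\|\xi\|^2:=\mathbb E|\xi|^2$ for random vectors. The symbol $\|v\|_\infty$ denotes the essential supremum in $(t,\omega)$. Matrices carry the Frobenius norm, $\mathbb S^n$ is the space of symmetric matrices, and $\mathbb S^n_+$ is the cone of positive semidefinite ones. Open balls are written $\mathbb B_r(x)$, or $\mathbb B_r$ if $x=0$. The constant $c>0$ may change from line to line.

**(H1) [Assumptions on the data]** The maps $f,\sigma,\ell,\phi$ satisfy the three hypotheses of [3, section 2].

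Besides measurability and growth conditions, these require that $f,\sigma$ be $C^3$ with bounded first derivatives, and that all four maps have bounded Lipschitz second derivatives. They also require that either the dynamics be affine or the cost be Lipschitz.

Fix $\bar u\in L^2_{\mathcal F}$, with state $\bar y$ and adjoint state $(\bar p,\bar q)$, and let $H=\ell+p\cdot f+\sum_iq^i\cdot\sigma^i$. Along $(\bar y,\bar u,\bar p,\bar q)$, set

$$A:=f_y,\quad B:=f_u,\quad C_i:=\sigma^i_y,\quad Q:=H_{yy},\quad S:=H_{uy},\quad R:=H_{uu},\quad G:=\phi_{yy}(\bar y(T)).$$

By [3, Corollary 14], for bounded $v$ we have

$$J(\bar u+v)=J(\bar u)+\Upsilon_1(v)+\tfrac12\Upsilon_2(v)+O(\|v\|_\infty\|v\|_2^2). \tag{5}$$

Here $\Upsilon_1$ is linear and continuous. If $z$ denotes the solution of

$$dz=(Az+Bv)\,dt+\sum_{i=1}^dC_iz\,dW^i,\qquad z(0)=0, \tag{6}$$

then

$$\Upsilon_2(v)=\mathbb E\left(\int_0^T\big[z\cdot Qz+2v\cdot Sz+v\cdot Rv\big]dt+z(T)\cdot Gz(T)\right). \tag{7}$$

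We call $\bar u$ a *weak local solution* if $J(\bar u+v)\ge J(\bar u)$ whenever $\|v\|_\infty$ is small. In that case (5) and a density argument give $\Upsilon_1=0$ and $\alpha(0)\ge0$. Assumption **(H1)** is used only through (5). The other assumptions concern (6)–(7).

**(H2) [Bounded coefficients]** The processes $A,B,C_i,Q,S,R$ are progressively measurable and bounded, and $G$ is $\mathcal F_T$-measurable and bounded.

**(H3) [Strong Legendre condition and full actuation]** For some $\delta>0$ we have $R\ge\delta I$ and $BB^\top\ge\delta I$.

**Remark 1.** Some controllability is needed even for deterministic problems: if $B=0$ on $[0,s]$, that interval cannot affect the state. The absence of the control from $\sigma$ is also needed. For $dz=v^1dt+v^2dW$, Itô's formula gives

$$\mathbb E\Big(\int_0^T(|v|^2+z^2)\,dt-z(T)^2\Big)=\mathbb E\int_0^T(v^1-z)^2dt.$$

This nonnegative form has nonzero null directions in every $\mathcal V_s$.

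We will also start (6) at a stopping time $\tau\le T$, from a square integrable $\mathcal F_\tau$-measurable vector $\xi$. We write $\Upsilon^\tau(\xi,v)$ for the expression (7) with the integral taken over $[\tau,T]$, and $\mathcal B^\tau$ for the associated symmetric bilinear form. Under **(H2)**, the usual estimate for linear SDEs provides a constant $c_0$, independent of $\tau$, such that

$$\big|\mathcal B^\tau\big((\xi,v),(\xi',v')\big)\big|\le c_0\,(\|\xi\|+\|v\|_2)(\|\xi'\|+\|v'\|_2). \tag{8}$$

## 3 Jacobi's condition: The case of general random coefficients

Throughout this section we assume **(H2)**, **(H3)** and $\alpha(0)\ge0$. Let $v$ satisfy $\Upsilon_2(v)=0$, let $z$ solve (6), and let $(p,q)$ solve

$$dp=-\Big(A^\top p+\sum_iC_i^\top q^i+Qz+S^\top v\Big)dt+q\,dW,\qquad p(T)=Gz(T). \tag{9}$$

Let $\Phi$ be the fundamental matrix of (6). It is invertible, and $\sup_t|\Phi(t)|$ is square integrable. Our aim is to bound $p$ by a random multiple of $z$.

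**Lemma 1.** *We have*

$$Rv+Sz+B^\top p=0\quad\text{for a.a. }(t,\omega). \tag{10}$$

*Moreover, for each $s\in(0,T)$ there is a constant $c_s$ such that*

$$\mathbb E\big[-2\eta\,p(\tau)\cdot\Phi(\tau)e+\eta^2p(\tau)\cdot z(\tau)\big]\le c_s \tag{11}$$

*for every unit vector $e$, every stopping time $\tau\in[s,T]$, and every bounded $\mathcal F_\tau$-measurable scalar $\eta$ with $|\eta z(\tau)|\le1$.*

*Proof.* Let $z'$ be the state associated with $(\xi',v')$ on $[\tau,T]$. Itô's formula for $p\cdot z'$ gives

$$\mathcal B^\tau\big((\eta z(\tau),\eta v),(\xi',v')\big)=\mathbb E\Big[\eta\,p(\tau)\cdot\xi'+\eta\int_\tau^T(Rv+Sz+B^\top p)\cdot v'\,dt\Big]. \tag{12}$$

This identity holds for any stopping time $\tau\le T$ and any bounded $\mathcal F_\tau$-measurable $\eta$. Take $\tau=0$, $\eta=1$ and $\xi'=0$. Since $v$ minimizes $\Upsilon_2$, the left-hand side vanishes for all $v'$, and (10) follows.

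For (11), consider the direction

$$w:=s^{-1}B^\top(BB^\top)^{-1}\Phi e\,\mathbf 1_{[0,s]}+\eta v\,\mathbf 1_{(\tau,T]}.$$

Its state equals $\min(t/s,1)\Phi(t)e$ on $[0,\tau]$. Hence the contribution of $[0,\tau]$ to $\Upsilon_2(w)$ is at most a constant $c_s'$ independent of $e,\tau,\eta$. Set $\xi:=\Phi(\tau)e-\eta z(\tau)$. By (10) and (12), the remaining contribution is

$$\Upsilon^\tau(\xi+\eta z(\tau),\eta v)=\Upsilon^\tau(\xi,0)+\mathbb E\big[2\eta\,p(\tau)\cdot\Phi(\tau)e-\eta^2p(\tau)\cdot z(\tau)\big].$$

By (8), $\Upsilon^\tau(\xi,0)\le c_0\,\mathbb E(1+\sup_t|\Phi(t)|)^2$. Since $\Upsilon_2(w)\ge0$, we obtain (11). □

**Theorem 2.** *Assume **(H2)**, **(H3)** and $\alpha(0)\ge0$. Then:*

(i) *If $\Upsilon_2(v)=0$, almost every path of $z$ either vanishes identically or has no zero in $(0,T]$.*

(ii) *For every $s\in(0,T)$ and every nonzero $v\in\mathcal V_s$, we have $\Upsilon_2(v)>0$.*

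*Proof.* Let $\Upsilon_2(v)=0$ and fix $s\in(0,T)$. For $\varepsilon>0$ define the continuous processes

$$\theta:=\frac1{n(1+|\Phi^{-1}|)},\qquad Y_\varepsilon:=\frac{\theta^2|p|}{|z|+\varepsilon}.$$

Let $\tau\in[s,T]$ be a stopping time. Apply (11) to each vector $e_j$ of the canonical basis, with

$$\eta_j:=-\frac{\theta(\tau)\,\operatorname{sgn}\big(p(\tau)\cdot\Phi(\tau)e_j\big)}{|z(\tau)|+\varepsilon}.$$

At time $\tau$ we have

$$\sum_j|p\cdot\Phi e_j|\ge|\Phi^\top p|\ge n\theta|p|,\qquad\sum_j\eta_j^2|p\cdot z|\le nY_\varepsilon.$$

Summing over $j$ therefore gives $\mathbb E\,Y_\varepsilon(\tau)\le c_s$. For $\lambda>0$, the choice $\tau:=\inf\{t\ge s\ ;\ Y_\varepsilon(t)\ge\lambda\}\wedge T$ yields

$$\mathbb P\Big(\sup_{[s,T]}Y_\varepsilon>\lambda\Big)\le c_s/\lambda.$$

Since $Y_\varepsilon$ increases as $\varepsilon\downarrow0$, we deduce that $\sup_\varepsilon\sup_{[s,T]}Y_\varepsilon$ is a.s. finite. Using (10), we find an a.s. finite random variable $\Gamma$ such that

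$$|p(t)|+|v(t)|\le\Gamma|z(t)|\quad\text{for a.a. }t\in[s,T]. \tag{13}$$

The process $\zeta:=\Phi^{-1}z$ has absolutely continuous paths, with $\dot\zeta=\Phi^{-1}Bv$. Thus $|\dot\zeta|\le\Gamma'|\zeta|$ on $[s,T]$, with $\Gamma'$ a.s. finite. By Gronwall's lemma, applied in both directions of time, a path that vanishes at one point of $[s,T]$ vanishes on that whole interval. Letting $s\downarrow0$ along a sequence proves (i).

If in addition $v\in\mathcal V_s$, then $z(s)=0$. Hence $z=0$, and $v=0$ by (13). This proves (ii). □

## 4 Jacobi's condition: The case of at most five factors

We now specify how randomness enters the second variation.

**(H4) [Model with $N$ factors]** There is an $\mathbb R^N$-valued diffusion

$$dX=b(t,X)\,dt+\Sigma(t,X)\,dW,\qquad X(0)=x_0,$$

such that:

(i) The maps $b,\Sigma$ are bounded and Lipschitz on $[0,T]\times\mathbb R^N$, and $a:=\Sigma\Sigma^\top\ge\delta I$.

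(ii) The processes $A,B,C_i,Q,S,R$ are bounded, uniformly Hölder continuous functions of $(t,X(t))$. These functions, denoted by the same letters, satisfy the inequalities of **(H3)** everywhere.

(iii) The matrix $G$ is a function of $X(T)$ with bounded continuous derivatives of orders $0$ to $3$.

This assumption implies **(H2)** and **(H3)**. It covers linear-quadratic problems whose coefficients are driven by $X$. For a nonlinear problem it is also a restriction on the reference solution. We call a constant *structural* if it depends only on $T$, the dimensions, and the bounds and exponents in **(H4)**.

### 4.1 Estimates for the Riccati equation

Let $\mathcal L:=\frac12\sum_{i,j}a_{ij}\partial_{ij}+b\cdot\nabla$ and $\Lambda_i:=\sum_j\Sigma_{ji}\partial_jP$. The Riccati equation for $P(t,x)\in\mathbb S^n$ is

$$\begin{aligned}\partial_tP+\mathcal LP+A^\top P+PA&+\sum_i\big(C_i^\top PC_i+C_i^\top\Lambda_i+\Lambda_iC_i\big)+Q\\&=(B^\top P+S)^\top R^{-1}(B^\top P+S),\qquad P(T,\cdot)=G.\end{aligned} \tag{14}$$

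A solution on a time interval $I\ni T$ is *regular* if it is $C^{1,2}$ and if $P$ and $\nabla P$ are bounded on $[t,T]\times\mathbb R^N$ for each $t\in I$.

Equation (14) is a parabolic system with scalar principal part, and its only nonlinearity is a polynomial in $P$. Linear theory ([6, Chapter 9], [10, Chapter VII]) and the contraction principle give the usual local statements:

(a) There are structural constants $t_1,c_1>0$ such that a regular solution exists on $[T-t_1,T]$ and satisfies $|P|\le c_1$ there.

(b) Regular solutions are unique. If one is bounded on $(t_*,T]\times\mathbb R^N$, with $t_*>0$, it extends to the left of $t_*$.

The next lemma is the standard completion of squares; compare [18, 19].

**Lemma 3.** *Assume **(H4)**.*

(i) *Let $P$ be a regular solution on $[t,T]$, with $0<t<T$, and set $\Theta:=-R^{-1}(B^\top P+S)$. Then*

$$\Upsilon^t(\xi,v)=\mathbb E\big[\xi\cdot P(t,X(t))\xi\big]+\mathbb E\int_t^T\big|R^{1/2}(v-\Theta z)\big|^2dr. \tag{15}$$

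*Moreover $P(t,\cdot)\le c_0I$. If $\alpha(t)>0$, then $P(t,\cdot)\ge-\big(c_0+c_0^2/\alpha(t)\big)I$.*

(ii) *If $s_0\in[0,T)$ and $\alpha>0$ on $(s_0,T)$, then (14) has a regular solution on $(s_0,T]$.*

*Proof.* (i) Identity (15) follows from Itô's formula for $z\cdot P(r,X(r))z$. The stochastic integrals are martingales because $P$ and $\nabla P$ are bounded and $\mathbb E\sup|z|^2<\infty$.

The feedback $v=\Theta z$ is admissible, so that

$$\mathbb E[\xi\cdot P(t,X(t))\xi]=\min_{v\in\mathcal V_t}\Upsilon^t(\xi,v).$$

By (8), this minimum is at most $c_0\|\xi\|^2$. If $\alpha(t)>0$, we also have

$$\Upsilon^t(\xi,v)\ge-c_0\|\xi\|^2-2c_0\|\xi\|\|v\|_2+\alpha(t)\|v\|_2^2\ge-\big(c_0+c_0^2/\alpha(t)\big)\|\xi\|^2.$$

As $\xi$ is arbitrary, both bounds hold a.s. for $P(t,X(t))$. By uniform ellipticity the law of $X(t)$ has full support, so they hold for every $x$.

(ii) Suppose that the maximal interval of existence is $(t_*,T]$ with $t_*>s_0$. Since $\alpha(t)\ge\alpha(t_*)>0$ for $t>t_*$, part (i) shows that $P$ is bounded. This contradicts (b). □

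The lower bound in lemma 3 degenerates as $\alpha(t)\to0$. We will replace it by a bound that does not involve $\alpha$. The restriction on $N$ enters only through the following result.

**Proposition 4.** *Let $N\le5$. Every bounded smooth solution $K:\mathbb R\times\mathbb R^N\to\mathbb S^n_+$ of*

$$\partial_tK=\Delta K+K^2 \tag{16}$$

*is identically zero.*

*Proof.* The proof is given in section 6. □

**Proposition 5.** *Assume **(H4)** with $N\le5$. There is a structural constant $c$ such that, for every $s_0\in[0,T)$, any regular solution of (14) on $(s_0,T]$ satisfies*

$$|P(t,x)|\le\frac c{t-s_0}. \tag{17}$$

*Proof.* We use the doubling argument of [12]. If the assertion is false, there are data satisfying **(H4)** with common constants, regular solutions $P_k$ on $(s_k,T]$, and times $t_k^0$ such that

$$(t_k^0-s_k)\,m_k(t_k^0)\ge4k,\qquad\text{where }m_k(t):=\sup_x|P_k(t,x)|.$$

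Starting from $t=t_k^0$, replace $t$ by $t'\le T$ whenever $|t'-t|\le k/m_k(t)$ and $m_k(t')>2m_k(t)$. All times considered lie within $2k/m_k(t_k^0)\le(t_k^0-s_k)/2$ of $t_k^0$. Since $m_k$ is bounded there, the procedure stops at some time $t_k$. With $\mu_k:=m_k(t_k)\ge4k/T$, we have

$$m_k(t)\le2\mu_k\quad\text{whenever }|t-t_k|\le k/\mu_k\text{ and }t\le T.$$

By (a), $T-t_k\ge t_1$ for large $k$. Choose $x_k$ with $|P_k(t_k,x_k)|\ge\mu_k/2$, and set

$$K_k(t,x):=-\mu_k^{-1}P_k\big(t_k-\mu_k^{-1}t,\ x_k+\mu_k^{-1/2}x\big),\qquad|t|<\min(k,t_1\mu_k).$$

Then $|K_k|\le2$ and $|K_k(0,0)|\ge1/2$. Lemma 3(i) gives $K_k\ge-c_0\mu_k^{-1}I$. Denoting by $a^k$ and $M^k$ the rescaled versions of $a$ and $BR^{-1}B^\top$, equation (14) becomes

$$\partial_tK_k=\tfrac12\sum_{i,j}a^k_{ij}\partial_{ij}K_k+K_kM^kK_k+O\big(\mu_k^{-1/2}|\nabla K_k|+\mu_k^{-1}\big).$$

By the Hölder bounds, a subsequence of $(a^k,M^k)$ converges locally uniformly to a pair $(\bar a,\bar M)$ of constant positive definite matrices.

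Apply the interior $L^p$ estimates [10, Chapter IV] to each entry of $K_k$, absorbing the gradient terms by interpolation. They bound $\partial_tK_k$ and $D^2K_k$ locally in every $L^p$ with $p<\infty$. A further subsequence thus converges locally uniformly on $\mathbb R\times\mathbb R^N$ to a bounded solution $K\ge0$ of

$$\partial_tK=\tfrac12\sum_{i,j}\bar a_{ij}\partial_{ij}K+K\bar MK,\qquad K(0,0)\neq0.$$

This solution is smooth by parabolic regularity. The function $\bar M^{1/2}K\big(t,(\bar a/2)^{1/2}x\big)\bar M^{1/2}$ solves (16), which contradicts proposition 4. □

### 4.2 Coercivity on shorter intervals

We can now prove (4), from any initial time and with a rate.

**Theorem 6.** *Assume **(H4)** with $N\le5$, and let $s_0\in[0,T)$. The following statements are equivalent:*

(i) $\alpha(s_0)\ge0$.

(ii) $\alpha(s)>0$ *for all* $s\in(s_0,T)$.

(iii) *Equation (14) has a regular solution on $(s_0,T]$.*

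*When they hold, so does (17), and there are structural constants $c_2,\kappa>0$ such that*

$$\alpha(s)\ge c_2(s-s_0)^\kappa\quad\text{for all }s\in(s_0,T). \tag{18}$$

*In particular, $\alpha$ has at most one zero.*

*Proof.* Lemma 3(ii) shows that (ii) implies (iii). If (iii) holds, (15) with $\xi=0$ gives $\Upsilon_2\ge0$ on $\bigcup_{s>s_0}\mathcal V_s$. This union is dense in $\mathcal V_{s_0}$, so (i) holds.

It remains to deduce (18) from (i). For $\varepsilon\in(0,1]$, replace $R$ by $R+\varepsilon I$, which replaces $\alpha$ by $\alpha+\varepsilon$. By lemma 3(ii), the corresponding Riccati equation has a regular solution on $(s_0,T]$. By proposition 5, its feedback satisfies $|\Theta_\varepsilon(t,x)|\le c/(t-s_0)$, with $c$ structural and hence independent of $\varepsilon$.

Let $v\in\mathcal V_s$ and $w:=(v-\Theta_\varepsilon z)\mathbf 1_{[s,T]}$. Substituting $v=\Theta_\varepsilon z+w$ in (6) and applying Itô's formula, we find a structural $\kappa_0>0$ such that

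$$\frac d{dt}\mathbb E|z(t)|^2\le\frac{\kappa_0}{t-s_0}\,\mathbb E|z(t)|^2+\mathbb E|w(t)|^2\quad\text{for a.a. }t\in[s,T].$$

Since $z(s)=0$, it follows that $\mathbb E|z(t)|^2\le(T/(s-s_0))^{\kappa_0}\|w\|_2^2$. Therefore

$$\|v\|_2^2\le2\|w\|_2^2+c\int_s^T\frac{\mathbb E|z(t)|^2}{(t-s_0)^2}\,dt\le c\,(s-s_0)^{-\kappa_0-1}\|w\|_2^2.$$

On the other hand, (15) gives $\Upsilon_2(v)+\varepsilon\|v\|_2^2\ge\delta\|w\|_2^2$. Combining the two inequalities and letting $\varepsilon\downarrow0$ proves (18), with $\kappa=\kappa_0+1$. □

Together with (5), this gives quadratic growth without assuming any sufficient condition.

**Corollary 7.** *Assume **(H1)**, and let $\bar u$ be a weak local solution at which **(H4)** holds with $N\le5$. For every $s\in(0,T)$ there is $r_s>0$ such that*

$$J(\bar u+v)\ge J(\bar u)+\tfrac14c_2s^\kappa\|v\|_2^2\quad\text{for all }v\in\mathcal V_s\text{ with }\|v\|_\infty\le r_s.$$

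## 5 Jacobi's condition: The case of six or more factors

In this section $n=m=1$, $d=N$, $X=\sqrt2\,W$ and $T>1$. We take $dy=u\,dt$, $y(0)=0$, and

$$J(u)=\tfrac12\,\mathbb E\left(\int_0^T\big[R(t,X)u^2+Q(t,X)y^2\big]dt+G(X(T))\,y(T)^2\right), \tag{19}$$

with $R=1$ and $Q=0$ for $t\le1$. At $\bar u=0$ we have $J=\frac12\Upsilon_2$. In terms of $K:=-P$, equation (14) reads

$$\partial_tK+\Delta K+K^2/R=Q,\qquad K(T,\cdot)=-G. \tag{20}$$

We look for a solution that blows up at time $1$, but too weakly to destroy convexity.

**Lemma 8.** *Assume **(H4)**. Let $K$ be a regular solution of (20) on $(1,T]$ such that $K(t,0)\to+\infty$ as $t\downarrow1$. Suppose that, for some $\beta<1$ and every bounded $v$,*

$$\limsup_{t\downarrow1}\ \mathbb E\big[K(t,X(t))\,z(t)^2\big]\le\beta\,\mathbb E\int_0^1v^2dt. \tag{21}$$

*Then $\Upsilon_2(v)>0$ for every $v\ne0$, and $\alpha=0$ on $[0,1]$.*

*Proof.* For $1<t<T$, identity (15) gives

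$$\Upsilon_2(v)\ge\mathbb E\int_0^t(Rv^2+Qz^2)\,dr-\mathbb E\big[K(t,X(t))z(t)^2\big].$$

Letting $t\downarrow1$, we obtain $\Upsilon_2(v)\ge(1-\beta)\,\mathbb E\int_0^1v^2dt$. This holds first for bounded $v$, and then for all $v$ by density. Hence $\alpha(0)\ge0$, and every null direction belongs to $\mathcal V_1$. By theorem 2(ii), such a direction is zero.

If $\alpha(1)$ were positive, lemma 3(i) would bound $K$ from above on $(1,T]$. Thus $\alpha(1)\le0$, and we conclude by monotonicity. □

Both examples use functions of the form

$$K=24\mu\rho^{-2}+\nu\rho^{-1},\qquad\rho:=\mu+|x|^2, \tag{22}$$

where $\mu,\nu$ are positive functions of $s:=t-1>0$. We have

$$\Delta\rho^{-1}=(8-2N)\rho^{-2}-8\mu\rho^{-3},\qquad\Delta\rho^{-2}=(24-4N)\rho^{-3}-24\mu\rho^{-4}. \tag{23}$$

Hence $F:=\partial_tK+\Delta K+K^2$ is given by

$$F=\frac{8\mu\,[5\nu-6\dot\mu+12(6-N)]}{\rho^3}+\frac{(24-\nu)\dot\mu+\nu^2+(8-2N)\nu}{\rho^2}+\frac{\dot\nu}{\rho}. \tag{24}$$

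In each case we set $G:=-K(T,\cdot)$.

**Example 1** ($N=7$, smooth data)**.** Take $T=2$, $R\equiv1$, $Q\equiv0$ and

$$\mu=(30\sqrt2-42)\,s,\qquad\nu=36\sqrt2-48\in(0,3).$$

All three numerators in (24) vanish, so (20) holds, and $K(t,0)=(24+\nu)/\mu\to\infty$. This $K$ is the explicit self-similar solution of Galaktionov and Vázquez [7].

Let us check (21). We have $0\le K\le(24+\nu)|x|^{-2}$, and the variables $|X(t)|^{-2}$, $t\in[1,2]$, are bounded in $L^2$. If $v$ is bounded, so is $z$, and uniform integrability gives

$$\lim_{t\downarrow1}\mathbb E\big[K(t,X(t))z(t)^2\big]=\nu\,\mathbb E\big[|X(1)|^{-2}z(1)^2\big].$$

By (23), the function $h(x):=6/(\varepsilon+|x|^2)$ satisfies $\Delta h\le-h^2$. Itô's formula then yields

$$\mathbb E\big[h(X(1))z(1)^2\big]=\mathbb E\int_0^1\big(z^2\Delta h+2hzv\big)dt\le\mathbb E\int_0^1v^2dt.$$

Letting $\varepsilon\downarrow0$, we obtain (21) with $\beta=\nu/6<1/2$.

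**Example 2** ($N=6$, data of class $C^1$)**.** For constant $\mu$, the first term of (22) is now the Aubin–Talenti steady state. We make it concentrate, and absorb the error into $R$ and $Q$. For $0<s\le1$, take $\mu=s^{12}$ and $\nu=6\dot\mu$. Then

$$F=192\,\mu\dot\mu\,\rho^{-3}+30\,\dot\mu^2\rho^{-2}+6\,\ddot\mu\,\rho^{-1}>0.$$

Set $g:=F/(1+K^2)$ and $w:=\mu\rho^{-2}\le K$. Since $\mu\le\rho$, we have $F\le cs^{-2}\rho\,(w+w^2)$, and therefore

$$0<g\le c\,s^{-2}\rho\min(1,w).$$

Both $F$ and $1+K^2$ are sums of monomials in $s$ and $\rho^{-1}$ with positive coefficients. Moreover $|\partial_t\rho|\le12\rho/s$ and $|\nabla\rho|\le2\rho^{1/2}$. It follows that $|\partial_tg|\le cg/s$ and $|\nabla g|\le c\rho^{-1/2}g$. Bounding $\min(1,w)$ by $w^{1/2}=s^6\rho^{-1}$ or by $w^{1/4}=s^3\rho^{-1/2}$, we get, uniformly in $x$,

$$g\le cs^4,\qquad|\partial_tg|\le cs^3,\qquad|\nabla g|\le cs.$$

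Thus $g$, extended by zero for $t\le1$, is $C^1$ with bounded derivatives. Choose $T\in(1,2]$ so that $g\le1/2$ for $t\le T$, and set

$$R:=(1-g)^{-1},\qquad Q:=g.$$

Then **(H4)** holds, and the identity $F=g(1+K^2)$ is exactly (20). Finally, $K(t,0)\ge24s^{-12}$, whereas

$$\mathbb E\,K(t,X(t))\le24s^{12}\,\mathbb E|X(t)|^{-4}+72s^{11}\,\mathbb E|X(t)|^{-2}\longrightarrow0,$$

because $|x|^{-4}$ is locally integrable in $\mathbb R^6$. So (21) holds with $\beta=0$.

The computations are unchanged if we add factors on which the data do not depend. Lemma 8 and the two examples therefore prove the following result.

**Theorem 9.** *For every $N\ge6$ there is a problem of the form (19), satisfying **(H1)**–**(H4)**, whose unique global solution is $\bar u=0$ and for which*

$$\alpha(s)=0\quad\text{for all }s\in[0,1].$$

*In particular, (4) and the conclusion of corollary 7 fail. The functions $R,Q$ can be taken $C^1$ with bounded derivatives. If $N\ge7$, one can take $R\equiv1$, $Q\equiv0$, and $G$ smooth and rational.*

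**Remark 2.** In theorem 6, the factor structure cannot be replaced by a bound on the dimension $d$ of the Brownian motion. Let $d=1$, and let $Z$ be the strong solution of $dZ=14\,dt+2\sqrt{2Z}\,dW$, $Z(0)=0$. This process has the law of $|X|^2$ in example 1. All functions to which Itô's formula was applied there are smooth functions of $|x|^2$, so the same proof works with $Z$ in place of $|X|^2$. Hence the positivity in theorem 2(ii) cannot be improved to coercivity, even when $d=1$.

## 6 Appendix

We prove proposition 4. By adding variables on which $K$ does not depend, we may assume that $N=5$.

For $n=1$, the stationary statement is due to Gidas and Spruck [8] and the parabolic one to Bidaut-Véron [2]. The principle that a subcritical parabolic Liouville theorem follows from the elliptic one is due to Quittner [14, 15], who also treated gradient systems. We give a direct proof for the cone $\mathbb S^n_+$.

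### 6.1 The stationary matrix equation

We use the method of moving spheres [11, 17], with a single center as in [4]. Other gradient systems are treated in [16] by Pohozaev identities. What allows moving spheres here is a maximum principle for the smallest eigenvalue of the difference of two solutions.

**Lemma 10.** *If $K\in C^2(\mathbb R^5;\mathbb S^n_+)$ satisfies $-\Delta K=K^2$, then $K=0$.*

*Proof.* For a unit vector $e$, the function $k:=e\cdot Ke\ge0$ satisfies $-\Delta k=|Ke|^2\ge k^2$. By the strong maximum principle, the kernel of $K(x)$ does not depend on $x$. Suppose that $K\ne0$. After restriction to the orthogonal complement of this kernel, we may assume that $K$ is positive definite everywhere.

Let $\varphi>0$ be the first Dirichlet eigenfunction of $\mathbb B_r$. Green's formula gives $\int k^2\varphi\le cr^{-2}\int k\varphi$. Since $k$ is superharmonic, we deduce that

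$$\min_{|x|=r}k(x)=\min_{|x|\le r}k(x)\le cr^{-2}. \tag{25}$$

For $0<|x|\le\lambda$, set

$$K_\lambda(x):=(\lambda/|x|)^3K(\lambda^2x/|x|^2),\qquad D_\lambda:=K_\lambda-K.$$

The Kelvin transform satisfies $-\Delta K_\lambda=(\lambda/|x|)K_\lambda^2$. Therefore

$$-\Delta D_\lambda=(\lambda/|x|-1)K_\lambda^2+D_\lambda^2+KD_\lambda+D_\lambda K,\qquad D_\lambda=0\ \text{ on }\partial\mathbb B_\lambda. \tag{26}$$

*Step 1: a comparison principle.* Let $\mathcal O\subset\mathbb B_\lambda\setminus\{0\}$ be an annulus or a punctured ball. Let $\psi$ be positive and $C^2$ on $\overline{\mathcal O}\setminus\{0\}$, with $-\Delta\psi>2|K|\psi$ in $\mathcal O$. For a punctured ball, assume also that $\psi\to\infty$ at the origin. We claim that if $D_\lambda\ge0$ on $\partial\mathcal O\setminus\{0\}$, then $D_\lambda\ge0$ in $\mathcal O$.

Suppose not. Since $D_\lambda\ge-K$, the quotient $e\cdot D_\lambda(x)e/\psi(x)$, with $|e|=1$, attains a negative minimum $-\theta$ at some $(\bar x,e)$ with $\bar x\in\mathcal O$. Then $D_\lambda(\bar x)e=-\theta\psi(\bar x)e$, and $h:=e\cdot D_\lambda e+\theta\psi$ has a minimum at $\bar x$. But (26) gives, at that point,

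$$-\Delta h\ge-2\theta\psi\,e\cdot Ke-\theta\Delta\psi>0,$$

which is a contradiction.

We will use two barriers. On $\mathbb B_\eta\setminus\{0\}$, the function $\psi=|x|^{-1}$ satisfies $-\Delta\psi=2|x|^{-2}\psi$. On $\{\lambda-\eta<|x|<\lambda\}$, the function $\psi=\cos((\lambda-|x|)/\eta)$ satisfies $-\Delta\psi\ge(\eta^{-2}-8\eta^{-1}|x|^{-1})\psi$. Both are admissible for small $\eta$, uniformly for $\lambda$ in compact subsets of $(0,\infty)$.

*Step 2: $D_\lambda\ge0$ for all $\lambda>0$.* The set of $\lambda$ with this property is closed in $(0,\infty)$. By the first barrier, it contains all small $\lambda$. Let us show that it is open.

Let $\lambda_0$ belong to it. If $D_{\lambda_0}(\bar x)e=0$ with $e\ne0$ and $0<|\bar x|<\lambda_0$, then $e\cdot D_{\lambda_0}e$ has a minimum at $\bar x$. But by (26) its Laplacian there equals $-(\lambda_0/|\bar x|-1)|K_{\lambda_0}e|^2<0$. Hence $D_{\lambda_0}$ is positive definite in $\mathbb B_{\lambda_0}\setminus\{0\}$.

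Fix a small $\eta$. For $\lambda$ close to $\lambda_0$, continuity gives $D_\lambda\ge0$ on $\{\eta\le|x|\le\lambda-\eta\}$. Step 1 extends this inequality to the two remaining regions. The set is therefore open, and equals $(0,\infty)$.

Taking $\lambda=\sqrt r>1$ and $|x|=1$, we obtain $K(rx)\ge r^{-3/2}K(x)$. This contradicts (25) for large $r$. □

### 6.2 From the stationary to the parabolic equation

We first make lemma 10 quantitative. For $n=1$, an estimate of this kind underlies the argument of [2].

**Lemma 11.** *There are constants $c$ and $L\ge1$, depending only on $n$, such that for all $K\in C^2(\mathbb R^5;\mathbb S^n_+)$ and $\rho>0$,*

$$\int_{\mathbb B_\rho}|K|^4\le c\int_{\mathbb B_{5L\rho}}|\Delta K+K^2|^2+c\rho^{-3}. \tag{27}$$

*Proof.* Assume that $K\not\equiv0$, and set $F:=\Delta K+K^2$. For each $x$, let $r(x)>0$ be the unique number such that

$$r(x)^3\int_{\mathbb B_{r(x)}(x)}|K|^4=1.$$

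By inclusion of balls, $r$ is $1$-Lipschitz. Call a point $x'$ *$L$-good* if $r\ge r(x')/2$ on $\mathbb B_{Lr(x')}(x')$.

*Step 1.* We claim that there is an integer $L$, depending only on $n$, such that every $L$-good point satisfies

$$r(x')^3\int_{\mathbb B_{Lr(x')}(x')}|F|^2\ge1/L. \tag{28}$$

Suppose not. After the rescaling $K\mapsto r(x')^2K(x'+r(x')\,\cdot)$, we obtain functions $K_j\ge0$ such that

$$\int_{\mathbb B_1}|K_j|^4=1,\qquad\int_{\mathbb B_{1/2}(x)}|K_j|^4\le8\ \text{ for }x\in\mathbb B_j,\qquad\int_{\mathbb B_j}|\Delta K_j+K_j^2|^2\le1/j.$$

These functions are bounded in $H^2_{\rm loc}$, which embeds in $L^{10}_{\rm loc}$ and compactly in $L^4_{\rm loc}$. A subsequence therefore converges in $L^4_{\rm loc}$ to a nonzero solution $K_\infty\ge0$ of $-\Delta K_\infty=K_\infty^2$. Since $K_\infty^2\in L^5_{\rm loc}$, elliptic regularity shows that $K_\infty$ is smooth. This contradicts lemma 10.

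*Step 2.* Start from any point $x$. If it is not $L$-good, move to a point of $\mathbb B_{Lr(x)}(x)$ where $r<r(x)/2$, and repeat. The points stay in $\mathbb B_{2Lr(x)}(x)$, where $r$ is bounded away from zero. So we reach an $L$-good point $x'$ with $r(x')\le r(x)$ and $|x'-x|\le2Lr(x)$.

For $\zeta\in\mathbb B_{Lr(x')}(x')$ we have

$$r(x')\le2r(\zeta),\qquad r(\zeta)\le2Lr(x),\qquad|x-\zeta|\le3Lr(x).$$

If $x\in\mathbb B_{2\rho}$ and $r(x)\le\rho$, multiplying (28) by $r(x)^{-8}$ thus gives

$$r(x)^{-8}\le c\int_{\mathbb B_{5L\rho}}\frac{r(\zeta)^3}{(r(\zeta)+|x-\zeta|)^8}\,|F(\zeta)|^2d\zeta.$$

The integral of this kernel over $x\in\mathbb R^5$ is finite and independent of $\zeta$. At the other points of $\mathbb B_{2\rho}$ we have $r(x)^{-8}\le\rho^{-8}$. Hence

$$\int_{\mathbb B_{2\rho}}r^{-8}\le c\int_{\mathbb B_{5L\rho}}|F|^2+c\rho^{-3}. \tag{29}$$

*Step 3.* If $r(\zeta)\ge2\rho$ for some $\zeta\in\mathbb B_\rho$, then $\int_{\mathbb B_\rho}|K|^4\le(2\rho)^{-3}$ and (27) holds. Otherwise, for $\zeta\in\mathbb B_\rho$ and $x\in\mathbb B_{r(\zeta)/2}(\zeta)$, we have $x\in\mathbb B_{2\rho}$ and $|x-\zeta|<r(x)\le\frac32r(\zeta)$. By Fubini's theorem,

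$$\int_{\mathbb B_{2\rho}}r^{-8}=\int_{\mathbb B_{2\rho}}r(x)^{-5}\int_{\mathbb B_{r(x)}(x)}|K(\zeta)|^4d\zeta\,dx\ge c\int_{\mathbb B_\rho}|K|^4.$$

Together with (29), this proves (27). □

**Proof of proposition 4.** Set $\mathcal C_\rho:=(-\rho^2,\rho^2)\times\mathbb B_\rho$ and $I(\rho):=\iint_{\mathcal C_\rho}|K|^4$. Since $\Delta K+K^2=\partial_tK$, integrating (27) in time gives

$$I(\rho)\le c\iint_{\mathcal C_{5L\rho}}|\partial_tK|^2+c\rho^{-1}. \tag{30}$$

Let $\chi$ be a cutoff supported in $\mathcal C_{2\rho}$, equal to $1$ on $\mathcal C_\rho$, with $|\nabla\chi|^2+|\partial_t\chi|\le c\rho^{-2}$. Test (16) with $\chi^2\partial_tK$ and with $\chi^2K$. Using $\operatorname{tr}(K^2\partial_tK)=\frac13\partial_t\operatorname{tr}K^3$, integration by parts and Young's inequality, we get

$$\iint_{\mathcal C_\rho}|\partial_tK|^2\le\frac c{\rho^2}\iint_{\mathcal C_{2\rho}}\big(|\nabla K|^2+|K|^3\big),\qquad\iint_{\mathcal C_\rho}|\nabla K|^2\le c\iint_{\mathcal C_{2\rho}}\big(|K|^3+\rho^{-2}|K|^2\big).$$

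Insert these estimates, at radii $5L\rho$ and $10L\rho$, into (30), and set $\lambda:=20L$. Since $|\mathcal C_{\lambda\rho}|=c\rho^7$, Young's inequality yields

$$I(\rho)\le c\iint_{\mathcal C_{\lambda\rho}}\big(\rho^{-2}|K|^3+\rho^{-4}|K|^2\big)+c\rho^{-1}\le\lambda^{-8}I(\lambda\rho)+c\rho^{-1}.$$

By iteration, $I(\rho)\le\lambda^{-8j}I(\lambda^j\rho)+c\rho^{-1}$ for every $j$, with $c$ independent of $j$. As $K$ is bounded, $I(\lambda^j\rho)=O(\lambda^{7j})$, and so $I(\rho)\le c\rho^{-1}$. Letting $\rho\to\infty$ gives $K=0$. □
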